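# Universal approximation with a frozen or vanishingly small output layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with one hidden layer and a continuous activation function $\sigma$ are universal approximators exactly when $\sigma$ is not a polynomial. This classical statement leaves the output weights free. We determine which continuous activation functions remain universal when the output weights are constrained. (i) If all $N$ output weights are frozen at $1/N$, then universality holds if and only if, for every even $k\ge2$, the $k$-th Legendre coefficient of $\sigma$, taken over all intervals, is unbounded both above and below. (ii) If the magnitudes of the output weights must have arbitrarily small sum, then universality holds if and only if $\sigma$ is not a polynomial plus a Bloch function. Here a Bloch function is one whose means on adjacent intervals of equal length differ by a bounded amount. (iii) If $\sigma(y)=o(|y|^3)$, then the condition in (i) says precisely that neither $\sigma$ nor $-\sigma$ is a convex function plus a Bloch function, and the exponent $3$ is sharp. The last result rests on an analog, for local means, of the Hyers–Ulam theorem on approximately convex functions. For example, $\operatorname{arsinh}$ is universal under both constraints, GELU only under the second, and $\log(1+y^2)$ under neither.

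## 1 Introduction and Overview

A network with $n$ inputs, $N$ hidden units and activation function $\sigma$ computes a function
$$\rho(x)=c_0+\sum_{j=1}^N c_j\,\sigma(w_j\cdot x+b_j),\qquad x\in\mathbb R^n. \tag{1}$$
A class of networks has the *uniform approximation property* (UAP) if it is dense in the continuous functions on every compact subset of $\mathbb R^n$. Cybenko (1989), among others, established the UAP for sigmoidal $\sigma$. Leshno et al. (1993) showed that polynomials are the only continuous activation functions for which it fails.

Chong (2020) proposed a geometric route to this theorem. The hidden units are viewed as vertices of a simplex, which is made to grow by enlarging the first-layer weights. The target should then lie near the barycenter, with all barycentric coordinates close to $1/N$ (Lemma 5.12 there). Subtracting the coordinates of a constant function should give output weights with $\sum_{j\ge1}|c_j|\to0$ (inequality (8) there).

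This mechanism cannot operate for every non-polynomial $\sigma$. If $\sigma=\tanh$, then the oscillation of $\rho$ is at most $2\sum_{j\ge1}|c_j|$. In particular, the fixed-width, small-weight assertion in Theorem 3.1 of that paper needs a further hypothesis. If $\sigma$ is the ReLU, then every convex combination of hidden units is a convex function. The picture nevertheless raises a natural question, which to our knowledge has not been considered:

> For which activation functions is every continuous function, up to a constant, close to a barycenter of hidden units? For which can the sum of the magnitudes of the output weights be made arbitrarily small?

We answer both parts for all continuous $\sigma$, with no assumption on smoothness or growth. The two examples suggest that the obstructions are polynomials, convexity and boundedness. This guess needs two corrections. Bounded functions must be replaced by the larger Bloch class, and each even order of convexity contributes an independent obstruction.

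The main tool is a transfer principle for one-sided inequalities. A lower bound for the integrals of all translates and dilates of $\sigma$ against *one* signed measure forces a one-sided bound for a Legendre coefficient. Our proofs do not use the results of Chong (2020).

**Outline:** Section 2 fixes notation, and Section 3 states the theorems. Section 4 gives examples and compares the theorems with earlier work. Section 5 proves the transfer principle and deduces the results on networks, and Section 6 concludes. The stability theorem for convexity and two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\mathcal C(X)$ for the continuous real functions on $X$, with the uniform norm when $X$ is compact. We write $\mathcal P$ for the univariate polynomials and $\mathcal P_{\le d}$ for those of degree at most $d$. Throughout, $\sigma\in\mathcal C(\mathbb R)$. The letter $C$ denotes constants that may change from line to line.

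A *hidden unit* is a function $x\mapsto\sigma(w\cdot x+b)$. In (1), the numbers $c_1,\dots,c_N$ are the *output weights*, and $\sum_{j=1}^N|c_j|$ is the *output mass*. We call $\rho$ an *averaging network* if $c_1=\dots=c_N=1/N$. The output bias $c_0$ and the first-layer weights $w_j,b_j$ are unrestricted unless we say otherwise.

For $g\in\mathcal C(\mathbb R)$, put $g_{a,b}(y):=g(b+ay)$. If $\theta$ has compact support and its $k$-th distributional derivative is a bounded function, put
$$\langle g,\theta\rangle_k:=(-1)^k\int g\,\theta^{(k)}.$$
For smooth $g$ this equals $\int g^{(k)}\theta$. A change of variables gives
$$\big\langle g,\theta\big(\tfrac{\cdot-b}{a}\big)\big\rangle_k=a^{1-k}\langle g_{a,b},\theta\rangle_k\qquad(a>0). \tag{2}$$

To *mollify* is to convolve with a smooth, compactly supported probability density. The pairing is continuous under locally uniform convergence of $g$, so identities involving it need only be checked for smooth $g$.

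### 2.2 Arguments involving convex sets

Let $X$ be compact, and let $\mathcal A\subseteq\mathcal C(X)$ be non-empty, convex and stable under adding constants. Suppose $\mathcal A$ is not dense. By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\mu\ne0$ on $X$ such that $f\mapsto\int f\,d\mu$ is bounded below on $\mathcal A$. Necessarily $\mu(X)=0$. This functional is bounded on $\mathcal A$ if $\mathcal A=-\mathcal A$, and it is non-negative on $\mathcal A$ if $\mathcal A$ is a cone.

A compactly supported signed measure $\mu$ on $\mathbb R$ is *of type $k$* if
$$\int y^i\,d\mu=0\quad(0\le i<k),\qquad \int y^k\,d\mu>0.$$
By the Weierstrass theorem, if $\mu\ne0$ then $\mu$ or $-\mu$ is of type $k$ for some $k$. If $\int\theta>0$, then $(-1)^k\theta^{(k)}(y)\,dy$ is of type $k$.

### 2.3 Background on Legendre coefficients and Bloch functions

Let $P_k$ be the Legendre polynomial of degree $k\ge1$. Define
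$$L_k(g;a,b):=\int_{-1}^1 g(b+ay)P_k(y)\,dy,\qquad I_k(g):=\{L_k(g;a,b):a,b\in\mathbb R\}.$$
The set $I_k(g)$ is an interval containing $0$, and $L_k(g;-a,b)=(-1)^kL_k(g;a,b)$. The measure $P_k(y)\,dy$ on $[-1,1]$ is of type $k$. With $q(y):=\max\{1-y^2,0\}$, Rodrigues' formula reads
$$L_k(g;a,b)=\frac1{2^kk!}\langle g_{a,b},q^k\rangle_k. \tag{3}$$

We call $g\in\mathcal C(\mathbb R)$ a *Bloch function*, and write $g\in\mathcal B$, if
$$\sup_{a>0,\ b\in\mathbb R}\Big|\frac1a\int_b^{b+a}g-\frac1a\int_{b-a}^b g\Big|<\infty.$$
Equivalently, a primitive of $g$ lies in the class of Zygmund (1945). The space $\mathcal B$ contains every continuous function of bounded mean oscillation. In particular it contains all bounded continuous functions, and also $\log(1+y^2)$.

## 3 Main Results

In this section, $n\ge1$ is arbitrary and $X\subseteq\mathbb R^n$ is compact.

**Theorem 3.1.** *Averaging networks have the UAP if and only if $I_k(\sigma)=\mathbb R$ for every even $k\ge2$. More precisely:*

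1. *If the condition holds, then for every $f\in\mathcal C(X)$, every $\varepsilon>0$ and all sufficiently large $N$, some averaging network $\rho$ with $N$ hidden units satisfies $\|f-\rho\|_\infty<\varepsilon$.*
2. *If the condition fails and $X$ has non-empty interior, then some polynomial is not a limit of averaging networks, even in $L^1(X)$.*

**Theorem 3.2.** *Let $\delta>0$. Networks of output mass at most $\delta$ have the UAP if and only if $\sigma\notin\mathcal P+\mathcal B$.*

*Moreover, suppose $\sigma\in\mathcal P_{\le d}+\mathcal B$ with $d\ge0$. If $f\in\mathcal C(X)$ is a uniform limit of networks whose output masses tend to $0$, then $f$ is a polynomial of degree at most $d$ on each component of the interior of $X$.*

The next theorem identifies the obstruction of order $k=2$.

**Theorem 3.3.** *For $g\in\mathcal C(\mathbb R)$, the following are equivalent.*

1. *$I_2(g)$ is bounded below.*
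2. *There is a constant $K$ such that the means $m_1,m_2,m_3$ of $g$ on any three consecutive intervals of equal length satisfy $m_1-2m_2+m_3\ge-K$.*
3. *$g$ is the sum of a convex function and a Bloch function.*

Below cubic growth there is no other obstruction.

**Theorem 3.4.** *Suppose $\sigma(y)=o(|y|^3)$ as $|y|\to\infty$. Then averaging networks have the UAP if and only if neither $\sigma$ nor $-\sigma$ is the sum of a convex function and a Bloch function. The statement becomes false if $o(|y|^3)$ is replaced by $O(|y|^3)$.*

## 4 Discussion

If averaging networks have the UAP, then so do networks of output mass at most $\delta$: approximate $f/\delta$ and multiply by $\delta$. For sublinear activation functions the converse also holds.

**Corollary 4.1.** *Suppose $\sigma(y)=o(|y|)$. Then each of the two classes has the UAP if and only if $\sigma\notin\mathcal B$. If $\sigma$ is also monotone, this happens if and only if $\sigma$ is unbounded.*

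*Proof.* If $\sigma\in\mathcal B$, both properties fail by Theorem 3.2. If either property fails, Theorem 3.4 gives $\pm\sigma=F+\beta$ with $F$ convex and $\beta\in\mathcal B$. As $a\to\infty$, the difference of the means of $F$ on $[a,2a]$ and $[2a,3a]$ is then $o(a)$. The same holds on the reflected intervals. So both limiting slopes of $F$ vanish, $F$ is constant, and $\sigma\in\mathcal B$.

For monotone $\sigma$, the difference of the means on $[0,a]$ and $[-a,0]$ tends to $\sigma(+\infty)-\sigma(-\infty)$. This gives the last claim. ∎

Thus an odd increasing function that tends to infinity as slowly as $\log\log y$ is universal under both constraints, while the faster growing $\log(1+y^2)$ is universal under neither. The table lists further examples.

| Activation function | Small output mass | Averaging |
|---|---|---|
| $\tanh y$, $\ \sin y$, $\ \log(1+y^2)$ | no | no |
| $y+\sin^2y$, $\ y-\tanh y$ | no | no |
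| ReLU, softplus, ELU, GELU, SiLU | yes | no |
| $\operatorname{arsinh}y$, $\ \log(1+\max\{y,0\})$, $\ \sqrt{\lvert y\rvert}$ | yes | yes |

Every entry of the third row differs from the ReLU by a bounded function, and the ReLU is not in $\mathcal P+\mathcal B$ by Theorem 3.2 and homogeneity. The negative entries are elementary once the obstruction is named. The substance of the theorems is that the list of obstructions is complete.

Networks with a frozen output layer are studied as soft committee machines (Saad & Solla, 1995), and $1/N$ is the normalization of mean-field theory (Mei et al., 2019). The normalization matters: GELU and SiLU networks do have the UAP when every output weight is frozen at $N^{-1/2}$ (Remark 5.9).

Restrictions on weights have a long history; see Stinchcombe & White (1990), Hornik (1993) and Pinkus (1999). A bound on each individual output weight is harmless when the width is free, since a unit can be repeated. The output mass is unchanged by repetition. For bounded $\sigma$, it controls approximation rates (Barron, 1993) and sample complexity (Bartlett, 1998). For homogeneous $\sigma$ it can be moved into the first layer, which is why that layer is normalized (Bach, 2017). Recently, Attali (2026) studied the limits of coefficient-constrained networks with analytic activation functions, and Li et al. (2026) studied trade-offs between network size and parameter magnitude. These results concern particular classes of activation functions. Theorem 3.2 decides, for every continuous $\sigma$, whether a bound on the output mass alone restricts what can be approximated.

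Our arguments have three analytic antecedents.

- The Bloch space is the largest reasonable Möbius-invariant space (Rubel & Timoney, 1979). The Besov space $\dot B^0_{\infty,\infty}$ plays the same role for translations and dilations; see Meyer (1992) for background. Theorem 3.2 adapts this principle to functions of arbitrary growth. The principle concerns norms, so it does not give the one-sided statement needed for Theorem 3.1. Affine-invariant *subspaces* have been applied to networks by Schneider & Probst (2025).
- Exact inequalities that characterize higher-order convexity were studied by Kemperman (1969) and Bessenyei & Páles (2010). Lemma 5.1 below is a simple fact of this kind.
- Hyers & Ulam (1952) proved that a function satisfying the convexity inequality up to a fixed additive error is convex plus bounded. Páles (2003) extended this to allow a Lipschitz summand. Their hypotheses concern point values. Theorem 3.3 concerns local means, and its Bloch summand cannot be taken bounded, as $\log(1+y^2)$ shows.

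## 5 A Convexity Approach for Proving UAP

The case of an exact inequality is easy, and it shows where the difficulty lies.

**Lemma 5.1.** *Let $\mu$ be of type $k\ge1$, and suppose $\int g_{a,b}\,d\mu\ge0$ for all $a>0$ and $b\in\mathbb R$. Then $g^{(k)}\ge0$ as a distribution. In particular, for even $k$, we have $I_k(g)\subseteq[0,\infty)$ if and only if $g^{(k)}\ge0$.*

*Proof.* Mollification preserves the hypothesis, so assume $g$ is smooth. By Taylor's theorem, $a^{-k}\int g_{a,b}\,d\mu$ tends to $g^{(k)}(b)\int y^k\,d\mu/k!$ as $a\to0$. The last claim follows from this and (3). ∎

If the lower bound $0$ is replaced by $-1$, dividing by $a^k$ destroys all information. We shall instead write one test function as a superposition of translates and dilates of another. The superposition must be *positive* and have *finite mass*, although the function being translated may change sign.

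**Definition 5.2.** A *$k$-bump* is a function that equals $[(y-y_0)(y_1-y)]^Mv(y)$ on an interval $[y_0,y_1]$ and vanishes elsewhere. Here $M\ge k$ is an integer, and $v\in C^\infty([y_0,y_1])$ is strictly positive.

For example, $q^M$ is a $k$-bump when $M\ge k$. Every function in $C_c^\infty(\mathbb R)$ is a difference of two $k$-bumps, on an interval that contains its support in the interior.

**Lemma 5.3.** *Let $k\ge1$, let $\phi\in C_c^\infty(\mathbb R)$ satisfy $\int\phi=1$, and let $\theta$ be a $k$-bump. There is a finite positive measure $\pi$ on a bounded subset of $\{(a,b):a>0\}$ such that*
$$\langle g,\theta\rangle_k=\int\langle g_{a,b},\phi\rangle_k\,d\pi(a,b)\qquad\text{for all }g\in C^\infty(\mathbb R).$$

*Proof.* Write $\|\cdot\|_r$ for the norm of $C^r([-1,1])$, and put $p:=k+2$. By (2), we may assume that $\phi$ is supported in $[-1,1]$ and that $\theta=q^Mv$ with $\|v\|_p\le1$.

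*Step 1: an approximate identity that respects the endpoints.* For $|s|\le\frac14$, the map $\Psi_s(b):=b+s(1-b^2)$ is an increasing diffeomorphism of $[-1,1]$, and
$$q(\Psi_s(b))=q(b)(1-s-sb)(1+s-sb).$$
The last two factors are at least $\frac12$. Hence
$$J(s,x):=(\Psi_s^{-1})'(x)\Big(\frac{q(\Psi_s^{-1}(x))}{q(x)}\Big)^M$$
extends smoothly to $[-\frac14,\frac14]\times[-1,1]$, with $J(0,x)=1$. For $0<t\le\frac14$ and $f\in C^\infty([-1,1])$, define
$$S_tf(x):=\int\phi(y)\,J(ty,x)\,f(\Psi_{ty}^{-1}(x))\,dy.$$
The substitution $x=\Psi_{ty}(b)$ gives
$$\int_{-1}^1g^{(k)}q^MS_tf=\int_{-1}^1q(b)^Mf(b)\int g^{(k)}(b+tq(b)y)\,\phi(y)\,dy\,db,$$
that is,
$$\int_{-1}^1g^{(k)}q^MS_tf=t^{-k}\int_{-1}^1q(b)^{M-k}f(b)\,\langle g_{tq(b),b},\phi\rangle_k\,db. \tag{4}$$

The chain rule gives $\|S_tf\|_r\le C_r\|f\|_r$. Since $\int\phi=1$, the mean value theorem in $s$ gives $\|f-S_tf\|_r\le C_rt\|f\|_{r+1}$. We raise the order of accuracy by the standard device of iterated Boolean sums. Put
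$$D_t:=(\mathrm{Id}-S_t)^p,\qquad R_t:=\sum_{i=0}^{p-1}(\mathrm{Id}-S_t)^i,$$
so that $S_tR_t=\mathrm{Id}-D_t$. There is a constant $A\ge1$, independent of $t$ and $f$, such that
$$\|D_tf\|_p\le A\|f\|_p,\quad\|D_tf\|_0\le At^p\|f\|_p,\quad\|R_tf\|_0\le A\|f\|_0,\quad\|R_tv-v\|_0\le At. \tag{5}$$

*Step 2: an iteration that stays positive.* At each scale we hold back a small positive multiple of $v$, which will dominate the error passed to the next scale. Let $0<\tau\le1/(4A)$, and put $t_j:=\tau^{j+1}$ and $\eta:=\tau^{k+1}$. Starting from $r_0:=0$, define
$$f_j:=(\eta^j-\eta^{j+1})v+r_j,\qquad v_j:=R_{t_j}f_j,\qquad r_{j+1}:=D_{t_j}f_j.$$
Then
$$S_{t_j}v_j=(\eta^jv+r_j)-(\eta^{j+1}v+r_{j+1}). \tag{6}$$
By (5) and induction, $\|f_j\|_p\le(2A)^j$. Therefore, for $j\ge1$,
$$\|r_j\|_0\le A\tau^{pj}(2A)^{j-1}\le(2A\tau)^j\eta^j\le2A\tau\,\eta^j.$$
So (6) telescopes to $v=\sum_{j\ge0}S_{t_j}v_j$, with uniform convergence. By (5) again,
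$$\|\eta^{-j}v_j-v\|_0\le\eta+A\tau+2A^2\tau\qquad(j\ge0).$$
Since $\min v>0$, we can fix $\tau$ so small that $0<v_j\le2\eta^j$ for all $j$.

*Step 3: the measure.* Let $\pi$ be the sum over $j$ of the images of the measures $t_j^{-k}q(b)^{M-k}v_j(b)\,db$ on $(-1,1)$ under the maps $b\mapsto(t_jq(b),b)$. Summing (4) gives the required identity. The mass of $\pi$ is at most
$$\sum_{j\ge0}4t_j^{-k}\eta^j=\frac{4\tau^{-k}}{1-\tau}<\infty.\qquad∎$$

**Theorem 5.4 (transfer principle).** *Let $\mu$ be of type $k\ge1$, and let $\theta$ be a $k$-bump. There is a constant $C=C(\mu,\theta)$ with the following property. If $g\in\mathcal C(\mathbb R)$ and $K\ge0$ satisfy*
$$\int g_{a,b}\,d\mu\ge-K\quad\text{for all }a>0,\ b\in\mathbb R,$$
*then $\langle g_{a,b},\theta\rangle_k\ge-CK$ for all $a>0$ and $b\in\mathbb R$.*

*Proof.* The hypothesis is preserved when $g$ is mollified or replaced by some $g_{a,b}$ with $a>0$. It therefore suffices to bound $\langle g,\theta\rangle_k$ for smooth $g$.

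Mollifying $\mu$ preserves both the hypothesis and the type. Since the moments of order less than $k$ vanish, the mollified measure has density $(-1)^k\kappa\,\phi^{(k)}$, where $\phi\in C_c^\infty(\mathbb R)$, $\int\phi=1$ and $\kappa=\int y^k\,d\mu/k!>0$. Thus $\langle g_{a,b},\phi\rangle_k\ge-K/\kappa$. Integrate this inequality against the measure $\pi$ of Lemma 5.3. ∎

Applying the theorem to $g$ and $-g$ gives a two-sided version, which we use freely. If the integrals $\int g_{a,b}\,d\mu$ are bounded over $a>0$, $b\in\mathbb R$, then $I_k(g)$ is bounded, and so is $\langle g_{a,b},\theta\rangle_k$ for each linear combination $\theta$ of $k$-bumps.

The next two lemmas are proved in Appendix B.

**Lemma 5.5.** *Let $k\ge1$ and $g\in\mathcal C(\mathbb R)$.*

1. *If $I_k(g)\subseteq[-K,K]$, then $I_{k+1}(g)\subseteq[-CK,CK]$.*
2. *$I_k(g)$ is bounded if and only if $g\in\mathcal P_{\le k-1}+\mathcal B$.*

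**Lemma 5.6.** *Let $k\ge2$ be even, and let $g\in\mathcal C(\mathbb R)$ satisfy $g(y)=o(|y|^{k-1})$. Then $I_k(g)$ is either bounded or equal to $\mathbb R$.*

**Outline of strategy.** If density fails, the hidden units lie in a half-space given by an unknown measure on $X$. We project that measure to a line and use Theorem 5.4 to replace it by a Legendre polynomial. Conversely, we lift a bound on a Legendre coefficient to $\mathbb R^n$ with a radial function whose projections are all the same $k$-bump.

**Lemma 5.7.** *Let $\mu\ne0$ be a signed measure on $X$ with $\mu(X)=0$, and let $K\ge0$. Suppose $\int\sigma(w\cdot x+b)\,d\mu(x)\ge-K$ for all $w,b$. Then for some even $k\ge2$, one of the sets $\pm I_k(\sigma)$ is contained in $[-CK,\infty)$. If the integrals are also bounded above, then $I_k(\sigma)$ is bounded.*

*Proof.* Choose $u\in\mathbb R^n$ at which the Fourier transform of $\mu$ is non-zero. The image $\mu_u$ of $\mu$ under $x\mapsto u\cdot x$ is non-zero and has total mass $0$. Hence $s\mu_u$ is of type $\ell$ for some $\ell\ge1$ and some sign $s$. We have $\int(s\sigma)_{a,b}\,d(s\mu_u)\ge-K$. Theorem 5.4 and (3) give
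$$sL_\ell(\sigma;a,b)\ge-CK\qquad(a>0).$$
If $\ell$ is even, take $k=\ell$. If $\ell$ is odd, replacing $u$ by $-u$ reverses $s$, so $I_\ell(\sigma)\subseteq[-CK,CK]$. In this case take $k=\ell+1$ and use Lemma 5.5(1). For the last claim, repeat the argument with $-\mu$ and the same $u$. ∎

**Lemma 5.8.** *Let $k\ge1$ and $\Phi(x):=q(\|x\|_2)^{k+(n+1)/2}$. There is $\kappa>0$ such that, for every multi-index $\alpha$ with $|\alpha|=k$, every unit vector $u$, and all $a\ge0$ and $b\in\mathbb R$,*
$$(-1)^k\int_{\mathbb R^n}\sigma(a\,u\cdot x+b)\,\partial^\alpha\Phi(x)\,dx=\kappa\,u^\alpha\langle\sigma_{a,b},q^{k+n}\rangle_k.$$

*Proof.* The function $\Phi$ is $C^k$, and its integral over the hyperplane $u\cdot x=y$ is $\kappa\,q(y)^{k+n}$. For smooth $\sigma$, integrate by parts and apply Fubini's theorem. The general case follows by mollification. ∎

**Proof of Theorem 3.1.** Suppose $I_k(\sigma)=\mathbb R$ for all even $k\ge2$. Let $\mathcal A$ consist of all sums of a constant and a convex combination of hidden units. By Section 2.2 and Lemma 5.7, $\mathcal A$ is dense in $\mathcal C(X)$. For all large $N$, the coefficients of a given convex combination can be approximated by fractions $N_j/N$ with $\sum_jN_j=N$. Repeating the $j$-th unit $N_j$ times proves (1).

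Now suppose $I_k(\sigma)\ne\mathbb R$ for some even $k\ge2$. Replacing $\sigma$ by $-\sigma$ only negates the class of averaging networks, so we may assume that the interval $I_k(\sigma)$ is bounded below. After an affine change of variables, $X$ contains the closed unit ball. The functional
$$\Lambda(f):=\int f\,\partial_1^k\Phi$$
is continuous on $L^1(X)$ and vanishes on constants. Since $0\le u_1^k\le1$ for unit vectors $u$, Lemma 5.8 and Theorem 5.4 show that $\Lambda\ge-C$ on all hidden units. The same bound then holds on all averaging networks. But $\Lambda(-tx_1^k)=-t\,k!\int\Phi<-C$ for large $t$. This proves (2). ∎

**Proof of Theorem 3.2.** The networks of output mass at most $\delta$ form a symmetric convex set that is stable under adding constants. If this set is not dense in some $\mathcal C(X)$, then some $I_k(\sigma)$ is bounded, by Section 2.2 and Lemma 5.7. Lemma 5.5 then gives $\sigma\in\mathcal P+\mathcal B$.

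Conversely, let $\sigma\in\mathcal P_{\le d}+\mathcal B$ and $k:=d+1$, so that $I_k(\sigma)$ is bounded. By Theorem 5.4 and Lemma 5.8, every network satisfies
$$\Big|\int\rho\,\partial^\alpha\Phi\Big|\le C\sum_{j=1}^N|c_j|\qquad(|\alpha|=k).$$
This rules out the UAP for any fixed bound on the output mass.

The same inequality holds for $x\mapsto\rho(x_0+rx)$. Thus, for $f$ as in the theorem, $\int f(x_0+rx)\,\partial^\alpha\Phi(x)\,dx=0$ whenever $X$ contains the closed ball with center $x_0$ and radius $r$. In other words, all derivatives of order $k$ of the convolution of $f$ with $r^{-n}\Phi(\cdot/r)$ vanish at points whose distance from the complement of $X$ exceeds $r$. Letting $r\to0$, we find that all distributional derivatives of $f$ of order $d+1$ vanish in the interior of $X$. ∎

Theorem 3.3 needs a second positive decomposition, this time for splines. It is proved in Appendix A.

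**Proof of Theorem 3.4.** If $\sigma$ or $-\sigma$ is convex plus Bloch, then $I_2(\sigma)\ne\mathbb R$ by Theorem 3.3, so the UAP fails.

Conversely, suppose $I_k(\sigma)\ne\mathbb R$ for some even $k$. If $k=2$, apply Theorem 3.3 to $\sigma$ or $-\sigma$. If $k\ge4$, Lemmas 5.6 and 5.5 give $\sigma=Q+\beta$ with $Q\in\mathcal P$ and $\beta\in\mathcal B$. If $Q$ has degree $d\ge1$, then $L_d(\sigma;a,0)=ca^d+O(1)$ with $c\ne0$. The growth assumption forces $d\le2$, so $Q$ is convex or concave.

For sharpness, fix an even $k\ge2$ and take
$$\sigma(y)=|y|^{k-1}+2y^{k-1}.$$
By homogeneity, each $I_j(\sigma)$ is invariant under multiplication by positive numbers. For even $j<k$, the function $\sigma^{(j)}$ changes sign. The derivative $\sigma^{(k)}$ is a positive multiple of a Dirac mass, and the higher derivatives are not measures. By Lemma 5.1, $I_k(\sigma)=[0,\infty)$, while $I_j(\sigma)=\mathbb R$ for every other even $j\ge2$. So no even $k$ can be omitted from Theorem 3.1. The case $k=4$, together with Theorem 3.3, proves the last claim of Theorem 3.4. ∎

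**Remark 5.9.** Taking $K=0$ in the proof of Theorem 3.1 shows that networks with non-negative output weights have the UAP if and only if no distributional derivative $\sigma^{(k)}$ of even order $k\ge2$ is non-negative or non-positive. The same criterion governs output weights frozen at $N^{-1/2}$: repeat the $j$-th unit $\lfloor c_j\sqrt N\rfloor$ times, and fill the remaining places with constant units. GELU and SiLU satisfy this criterion. Their second derivatives change sign, and their higher derivatives are non-zero with integral $0$.

**Remark 5.10.** Two further features of the picture in Chong (2020) can be recovered.

*Large first-layer weights.* If $\sigma$ is uniformly continuous, Theorems 3.1 and 3.2 remain true when every entry of every $w_j$ must exceed a given $\lambda$ in magnitude. In Lemma 5.7, choose $u$ with no zero entry. The hypothesis is then available for $w=au$ with $|a|$ large. For bounded $a$, the integrals are bounded by uniform continuity, because $\mu(X)=0$.

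*Several outputs.* Assume the condition of Theorem 3.1, and let $f_1,\dots,f_m\in\mathcal C(X)$ and $0<\delta<1$. Take $2m$ groups of units of equal size, $N$ units in all, whose averages approximate the functions $\pm(m/\delta)f_t$ up to constants. For output $t$, give weight $(1\pm\delta)/N$ to the units of its own two groups, and weight $1/N$ to all others. One hidden layer then approximates every $f_t$, up to a constant, by a convex combination whose coefficients all lie within $\delta/N$ of $1/N$.

## 6 Conclusion and Further Remarks

The intervals $I_k(\sigma)$, for even $k\ge2$, decide four universality problems at once. The first row below restates the theorem of Leshno et al. (1993).

| Output weights | The UAP holds if and only if every $I_k(\sigma)$ |
|---|---|
| unrestricted | differs from $\{0\}$ |
| non-negative, or all equal to $N^{-1/2}$ | contains numbers of both signs |
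| of arbitrarily small mass | is unbounded |
| all equal to $1/N$ | equals $\mathbb R$ |

Our negative results use the interior of $X$, and some assumption on $X$ is needed. For $\sigma(y)=\log(1+y^2)$, the functions $\sigma(a(x-x_0))/(2\log a)$ converge pointwise to the indicator of $\{x\ne x_0\}$ as $a\to\infty$. So on a finite subset of $\mathbb R$, this activation function fits arbitrary data with arbitrarily small output mass, although it cannot approximate any non-constant function on an interval in this way.

Our theorems give no bound on the width. This leaves a question closer to the original assertion of Chong (2020). For which $\sigma\notin\mathcal P+\mathcal B$ can the number of hidden units be chosen in terms of $f$ and $\varepsilon$ alone, however small the output mass is required to be?

## A Non-negative splines and the proof of Theorem 3.3

We recall standard facts about the quadratic B-spline
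$$B(y):=\tfrac12\sum_{i=0}^3(-1)^i\binom3i\max\{y-i,0\}^2;$$
see de Boor (2001). It is non-negative and supported on $[0,3]$, and $B''$ takes the values $1,-2,1$ on the three unit intervals.

Call $(j,i)\in\mathbb Z^2$ a *node* of *level* $j$, and put $B_{j,i}(y):=B(2^jy-i)$. The *support* of the node is that of $B_{j,i}$, and its midpoint is $\xi_{j,i}:=2^{-j}(i+\frac32)$. If $h=\sum_i\gamma_iB_{j,i}$, then
$$\gamma_i=h(\xi_{j,i})-\tfrac18\,4^{-j}h''(\xi_{j,i}). \tag{7}$$
The polynomials of degree at most $2$ are exactly the sums in which $\gamma_i$ is a polynomial in $i$ of degree at most $2$.

The refinement equation is
$$B_{j,i}=\tfrac14\big(B_{j+1,2i}+3B_{j+1,2i+1}+3B_{j+1,2i+2}+B_{j+1,2i+3}\big).$$
The four nodes on the right are the *children* of $(j,i)$, and each node has two *parents*. Thus $\sum_i\gamma_iB_{j,i}=\sum_c(U\gamma)_cB_{j+1,c}$, where $(U\gamma)_c$ is a convex combination of the entries at the parents of $c$.

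On generating functions, $U$ maps $\gamma(z)$ to $\frac14(1+z)^3\gamma(z^2)$. Hence, if $\Delta$ is the backward difference operator,
$$\|U\gamma\|_{\ell^1}\le2\|\gamma\|_{\ell^1},\qquad\|\Delta^3U\gamma\|_{\ell^1}=\tfrac14\|\Delta^3\gamma\|_{\ell^1}. \tag{8}$$

Let $V$ be the linear span of all the $B_{j,i}$, and let $V_+$ be the cone of their non-negative finite combinations. The *cost* of a finite representation $h=\sum d_{j,i}B_{j,i}$ is $\sum2^j|d_{j,i}|$. Let $\|h\|_*$ be the infimum of the costs. Note that
$$\|h''\|_{L^1}\le4\|h\|_*. \tag{9}$$

### A.1 Removing negative coefficients

**Lemma A.1.** *If $h\in V_+$ has a representation of cost $D$, then it has a representation with non-negative coefficients and cost at most $CD$, where $C$ is an absolute constant.*

*Proof.* Let $h=\sum d_{j,i}B_{j,i}$ have cost $D$, and write $d_j=(d_{j,i})_i$. Choose $j_0<j_1$ such that $d_j=0$ unless $j_0<j\le j_1$, and such that $h$ is a non-negative combination of B-splines of level $j_1$. We consider only levels $j\ge j_0$.

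Put $s_{j_0}:=0$ and $s_{j+1}:=Us_j+d_{j+1}$. Then $\sum_is_{j,i}B_{j,i}$ is the partial sum of the representation up to level $j$. By (7), $s_j\ge0$ for $j\ge j_1$.

*Step 1: error bounds.* Put $e_j:=0$ for $j\ge j_1$, and recursively
$$e_{j,i}:=\max\{|d_{j+1,c}|+e_{j+1,c}:(j+1,c)\text{ is a child of }(j,i)\}.$$
Then $Ue_j\ge|d_{j+1}|+e_{j+1}$, so
$$U(s_j-e_j)\le s_{j+1}-e_{j+1},\qquad U(s_j+e_j)\ge s_{j+1}+e_{j+1}. \tag{10}$$
Iterating up to level $j_1$ gives
$$\Big|h-\sum_is_{j,i}B_{j,i}\Big|\le\sum_ie_{j,i}B_{j,i}. \tag{11}$$
A node has at most three ancestors at each level, since their supports contain its support. Hence $\|e_j\|_{\ell^1}\le3\sum_{l>j}\|d_l\|_{\ell^1}$. Also, (8) gives $\|\Delta^3s_{j+1}\|_{\ell^1}\le\frac14\|\Delta^3s_j\|_{\ell^1}+8\|d_{j+1}\|_{\ell^1}$. Summing geometric series, we obtain
$$\sum_j2^j\|e_j\|_{\ell^1}\le3D,\qquad\sum_j2^j\|\Delta^3s_j\|_{\ell^1}\le16D. \tag{12}$$

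*Step 2: the new representation.* Call $(j,i)$ *good* if $s_{j,l}\ge e_{j,l}$ whenever $|l-i|\le2$, and *bad* otherwise. All nodes of level at least $j_1$ are good. The parents of the indices $2i-2,\dots,2i+5$ lie among $i-2,\dots,i+2$. So by (10), every child of a good node is good.

Put $p_{j,i}:=s_{j,i}-e_{j,i}$ at good nodes, and $p_{j,i}:=0$ at bad nodes. Then $p_j\ge0$, $p_{j_0}=0$ and $p_{j_1}=s_{j_1}$. With $z_{j+1}:=p_{j+1}-Up_j$, telescoping gives the finite representation
$$h=\sum_{j_0\le j<j_1}\sum_cz_{j+1,c}B_{j+1,c}.$$
Its coefficients are non-negative. This is clear if both parents of $(j+1,c)$ are bad. If some parent is good, then $(j+1,c)$ is good and $s_j-e_j$ is non-negative at both parents. In that case $(Up_j)_c\le(U(s_j-e_j))_c\le p_{j+1,c}$ by (10).

If $(j+1,c)$ is bad, then so are its parents, and $z_{j+1,c}=0$. If it is good, then
$$z_{j+1,c}\le|d_{j+1,c}|+(Ue_j)_c+\sum_{\text{bad parents }(j,i)}|s_{j,i}|.$$
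By (8) and (12), the first two terms contribute at most $CD$ to the cost. Let $\mathcal T$ be the set of bad nodes that have a good child. It remains to prove
$$\sum_{(j,i)\in\mathcal T}2^j|s_{j,i}|\le CD. \tag{13}$$

*Step 3: bounded overlap.* For $(j,i)\in\mathcal T$, choose a good child, and let $E_{j,i}$ be the middle third of that child's support. Let $y\in E_{j,i}$ be a point that is not a dyadic rational. Every node of level $j+2$ whose support contains $y$ is a child of the chosen child, and is therefore good. By induction, every node of level at least $j+2$ whose support contains $y$ is good.

So the nodes of $\mathcal T$ whose sets $E_{j,i}$ contain a given non-dyadic point lie on two consecutive levels, with at most three on each. By (9),
$$\sum_{(j,i)\in\mathcal T}\int_{E_{j,i}}|h''|\le6\|h''\|_{L^1}\le24D. \tag{14}$$

*Step 4: a local estimate.* We claim that every $(j,i)\in\mathcal T$ satisfies
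$$|s_{j,i}|\le C\Big(\eta+2^{-j}\int_{E_{j,i}}|h''|\Big),\qquad\text{where }\eta:=\sum_{|l-i|\le5}\big(e_{j,l}+|(\Delta^3s_j)_l|\big). \tag{15}$$
Together with (12) and (14), this proves (13).

After rescaling, assume $j=i=0$ and drop the index $j$. Let $\omega$ denote the quantity in parentheses in (15). Let $\gamma$ be the polynomial of degree at most $2$ with $\gamma(l)=s_l$ for $l=-1,0,1$. Then $|s_l-\gamma(l)|\le C\eta$ for $|l|\le5$. The function $Q:=\sum_l\gamma(l)B_{0,l}$ is a polynomial of degree at most $2$, and (11) gives
$$|h-Q|\le C\eta\quad\text{on }[-3,6].$$
The interval $E_{0,0}\subseteq[0,3]$ has length $\frac12$. Comparing the second differences of $h$ and $Q$ at its endpoints and midpoint gives $|Q''|\le C\omega$.

Since the node is bad, $s_l<e_l\le\eta$ for some $|l|\le2$. By (7), the point $y_0:=l+\frac32$ satisfies $Q(y_0)\le C\omega$. On the other hand $h\ge0$, so $Q\ge-C\omega$ at $y_0-1$, $y_0$ and $y_0+1$. These inequalities and the bound on $Q''$ give $|Q(y_0)|+|Q'(y_0)|\le C\omega$. Hence $|s_0|=|Q(\frac32)-Q''/8|\le C\omega$, which is (15). ∎

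### A.2 Proof of Theorem 3.3

Condition (2) says that $\langle g_{a,b},B\rangle_2\ge-K$ for all $a>0$ and $b\in\mathbb R$.

*(3) implies (1).* A convex function $F$ has $I_2(F)\subseteq[0,\infty)$ by Lemma 5.1. A Bloch function $\beta$ has $I_2(\beta)$ bounded by Lemma 5.5.

*(1) implies (2).* By Theorem 5.4, it suffices to write $B$ as a sum of three $2$-bumps. Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,0.8]$ and equal to $1$ on $[0.9,1]$. Put
$$\theta_1(y):=\tfrac14(1-\zeta(y))\,y^2+\tfrac32\zeta(y)(1-y)^2\quad\text{on }[0,1],$$
extended by zero, and put $\theta_2(y):=\theta_1(3-y)$. Both are $2$-bumps. The remainder $B-\theta_1-\theta_2$ is smooth on $[0,3]$ and positive on $(0,3)$. It equals $y^2/4$ near $0$ and $(3-y)^2/4$ near $3$, so it is a $2$-bump as well.

*(2) implies (3).* We may assume $K\ge0$. Define $\Lambda(h):=\langle g,h\rangle_2$ on $V$. By the scaling identity (2) of Section 2.1, $\Lambda(B_{j,i})\ge-2^jK$. Lemma A.1 then gives a constant $K'$ such that
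$$\Lambda(h)\ge-K'\|h\|_*\qquad(h\in V_+).$$
Consequently,
$$\mathfrak p(f):=\inf_{h\in V_+}\big(\Lambda(h)+K'\|f-h\|_*\big)$$
is a finite sublinear functional on $V$. It satisfies $\mathfrak p\le K'\|\cdot\|_*$ on $V$ and $\mathfrak p\le\Lambda$ on $V_+$. The Hahn–Banach theorem gives a linear functional $\Lambda_0\le\mathfrak p$. Thus $|\Lambda_0|\le K'\|\cdot\|_*$, and $\Lambda_1:=\Lambda-\Lambda_0$ is non-negative on $V_+$.

We next show that $\Lambda_1$ comes from a convex function. Let $h\in V$ be pointwise non-negative, and let $H\in V_+$ equal $1$ near the support of $h$. For every $\varepsilon>0$, formula (7) at a sufficiently high level shows that $h+\varepsilon H\in V_+$. Hence $\Lambda_1(h)\ge0$. Every compactly supported continuous function is a uniform limit of elements of $V$ supported in a common compact set. So $\Lambda_1$ extends to a positive functional on such functions, and it is given by a positive Radon measure $\nu$. Choose a convex $F$ with $F''=\nu$, and put $\beta:=g-F$. Then
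$$|\langle\beta,h\rangle_2|=|\Lambda_0(h)|\le K'\|h\|_*\qquad(h\in V). \tag{16}$$

It remains to pass from dyadic intervals to all intervals. Fix $\phi\in C_c^\infty(\mathbb R)$ with $\int\phi=1$. Given $a>0$ and $b\in\mathbb R$, let $\psi:=a\,\phi((\cdot-b)/a)$, and choose $m\in\mathbb Z$ with $2^{-m}\le a<2^{1-m}$. For $j\ge m$, define
$$\psi_j:=\sum_i\big(\psi(\xi_{j,i})-\tfrac18\,4^{-j}\psi''(\xi_{j,i})\big)B_{j,i}.$$
Then $\psi_j\to\psi$ uniformly, with supports in a common compact set, and $\|\psi_m\|_*\le C$.

By (7), this scheme reproduces polynomials of degree at most $2$. Taylor's theorem therefore shows that each coefficient of $\psi_{j+1}-\psi_j$ at level $j+1$ is $O(8^{-j}a^{-2})$. Only $O(2^ja)$ of them are non-zero, so
$$\|\psi_{j+1}-\psi_j\|_*\le C2^{-j}/a.$$
Thus $\|\psi_j\|_*\le C$ with $C$ depending only on $\phi$, and $\psi_j''\to\psi''$ in $L^1$ by (9). Now (16) gives
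$$|\langle\beta_{a,b},\phi\rangle_2|=|\langle\beta,\psi\rangle_2|\le CK'.$$
By Theorem 5.4, $I_2(\beta)$ is bounded. Lemma 5.5 gives $\beta\in\mathcal P_{\le1}+\mathcal B$, and the affine part can be absorbed into $F$. ∎

## B Proofs of remaining lemmas

### B.1 Proof of Lemma 5.5

(1) Let $\mu$ be the measure $P_k(y)\,dy$ on $[-1,1]$, and let $\mu'$ be its translate by $1$. Then $\mu'-\mu$ is of type $k+1$, and $|\int g_{a,b}\,d(\mu'-\mu)|\le2K$. Apply Theorem 5.4 to $g$ and $-g$.

(2) First take $k=1$. With $T(y):=\max\{1-|y|,0\}$, the condition $g\in\mathcal B$ says that $\langle g_{a,b},T\rangle_1$ is bounded. The measure $-T'(y)\,dy$ is of type $1$. Also, $T$ is a linear combination of three $1$-bumps, since $T(y)=q(y)-|y|(1-|y|)$ on $[-1,1]$. Theorem 5.4 therefore shows that $g\in\mathcal B$ if and only if $I_1(g)$ is bounded.

By (1), it follows that $I_k(g)$ is bounded whenever $g\in\mathcal P_{\le k-1}+\mathcal B$.

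For the converse we use induction. Suppose $I_{k+1}(g)$ is bounded, where $k\ge1$. Fix $\phi\in C_c^\infty(\mathbb R)$ with $\int\phi=1$, and put $H(a,b):=a^{-k}\langle g_{a,b},\phi\rangle_k$ for $a>0$. This function is smooth, and
$$\partial_bH=a^{-k-1}\langle g_{a,b},\phi\rangle_{k+1},\qquad\partial_aH=a^{-k-1}\langle g_{a,b},y\phi\rangle_{k+1}.$$
By Theorem 5.4, both derivatives are at most $Ca^{-k-1}$ in magnitude. Hence, as $a\to\infty$, $H(a,b)$ tends to a limit $\gamma$ that does not depend on $b$, and $|H(a,b)-\gamma|\le Ca^{-k}$ for all $a>0$.

For $\tilde g(y):=g(y)-\gamma y^k/k!$, this says that $\langle\tilde g_{a,b},\phi\rangle_k$ is bounded. So $I_k(\tilde g)$ is bounded by Theorem 5.4. The induction hypothesis gives $\tilde g\in\mathcal P_{\le k-1}+\mathcal B$, and hence $g\in\mathcal P_{\le k}+\mathcal B$. ∎

### B.2 Proof of Lemma 5.6

Suppose $I_k(g)\ne\mathbb R$. After changing the sign of $g$ if necessary, there is $K\ge0$ such that $\langle g_{a,b},q^k\rangle_k\ge-K$ for all $a,b$. Put
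$$\theta(y):=q(y-2)^k+q(y+2)^k,\qquad\chi(y):=\int_{|y|}^\infty\theta(s)\,\frac{ds}s.$$
The function $\chi$ is constant near $0$, compactly supported and of class $C^k$. It satisfies $\int\chi>0$ and $\partial_t[\chi(y/t)]=\theta(y/t)/t$.

Fix $a>0$ and $b\in\mathbb R$, and let $G:=g_{a,b}$. Integrating over $1\le t\le R$ and using the scaling identity (2), we get
$$\langle G,\chi\rangle_k=R^{1-k}\langle G_{R,0},\chi\rangle_k-\int_1^Rt^{-k}\langle G_{t,0},\theta\rangle_k\,dt.$$
The first term tends to $0$ as $R\to\infty$, because $g(y)=o(|y|^{k-1})$. In the second term, $\langle G_{t,0},\theta\rangle_k\ge-2K$. Therefore
$$\langle g_{a,b},\chi\rangle_k\le\frac{2K}{k-1}\qquad\text{for all }a>0,\ b\in\mathbb R.$$
The measure $(-1)^k\chi^{(k)}(y)\,dy$ is of type $k$. Theorem 5.4, applied to $-g$, shows that $I_k(g)$ is also bounded above. ∎
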